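\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\MHA}{MHA}
\DeclareMathOperator{\Read}{Read}
\DeclareMathOperator{\head}{head}

\title{The Identity Is All You Need, Plus One Layer:\\ On the Necessity of Attention Weights in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

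\begin{document}
\maketitle

\begin{abstract}
We show that, up to constant factors in width and depth, a softmax transformer needs none of its Query, Key, Value and Output weights. Fix any invertible attention matrices in advance, for instance $W_Q=W_K=W_V=W_O=I$. The resulting architecture approximates every $L$-layer transformer arbitrarily well with $L+1$ attention layers. Its width and depth do not depend on the accuracy or on the context length, and its parameter count is within a constant factor of the original whenever the number of heads is at most the head dimension. The result covers encoders and decoders with LayerNorm and all skip connections. We also prove that $L+1$ cannot be replaced by $L$. One attention layer with $W_Q=W_K$ and $H$ heads of dimension $r$ can simulate the head with logits $-x_ix_j$ on $n$ tokens only if $n\le(Hr+H+1)(r+1)^H$, however large its MLPs and weights are. The required width is thus polynomial in $n$ for a fixed number of heads, and is $\Theta(\log n)$ when that number is free. Every way of removing or tying attention matrices that does not force $W_Q=W_K$ works without the extra layer.
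\end{abstract}

\tableofcontents

\section{Introduction}

Each attention layer of a transformer~\cite{vaswani} learns four matrices. Experiments suggest that fewer would do: models remain competitive when the Query matrix is the identity~\cite{km}, when the Value and Output matrices are dropped~\cite{hehofmann}, when projections are shared~\cite{reformer,kowsher,kayyam}, or when Queries and Keys are frozen at initialization~\cite{dong}. Karbevski and Mijoski~\cite{km} proved that a change of basis eliminates $W_Q$ from every layer, provided that there is no normalization and that either the MLP skip is absent or the layers share their weights. They asked more broadly which components of the transformer its expressivity depends on.

We address this question for the attention matrices of the full architecture: \emph{what does a transformer lose if it learns none of them?} It is natural to let the MLPs compute queries, keys and values. This meets an obstacle when $W_Q=W_K$, because the logits then form a positive semidefinite matrix whatever the MLPs do. Our key idea is to divide the tokens into \emph{readers}, which present very small vectors to a head, and \emph{writers}, which present very large ones. The logits from readers to writers are then unconstrained. Readers cannot read each other, but this does no harm once every token carries a copy of its neighbor. One extra layer creates the copies, and the later layers keep them up to date.

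\subsection{Contributions}

We say that an architecture \emph{simulates} a function if it approximates it to every accuracy without growing in size (Definition~\ref{def:sim}). The transformer to be simulated has $L$ blocks, width $d$ and context length $n$.

\paragraph{Theoretical results.}
\begin{itemize}
\item \textbf{Elimination of all attention weights (Theorems~\ref{thm:identity} and~\ref{thm:main}).} Any prescribed invertible attention matrices, including the identity, suffice to simulate all transformers of a given shape. The simulator has width $O(d)$, $L+1$ attention sublayers and $O(L)$ MLP sublayers.
\item \textbf{Necessity of the extra layer (Theorem~\ref{thm:lower}).} With a single attention sublayer and $W_Q=W_K$, simulating one head of constant dimension takes width at least $(1-o(1))\log_2 n$, and width $\Omega_H(n^{1/(H+1)})$ if there are $H$ heads. Width $O(\log n)$ is attainable.
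\item \textbf{Classification (Corollary~\ref{cor:class}).} Among all ways of tying attention matrices to one another or to the identity, the extra layer is needed exactly for those that force $W_Q=W_K$.
\end{itemize}

\paragraph{Scope and limitations.} These are results on expressivity, and they make no claim about training. Unlike the exact reparametrizations of~\cite{km}, our simulations are limits in which some weights diverge, and they lose constant factors. They use learned positional embeddings and MLP biases. The lower bound concerns $L=1$ and real-valued inputs.

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:theory} presents the results in order of difficulty; Table~\ref{tab} summarizes them. Section~\ref{sec:discussion} discusses what remains open, and the longer proofs are in the appendix.

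\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Attention matrices} & \textbf{Attention layers} & \textbf{Width} & \textbf{Theorem}\\
\midrule
Identity, except one fixed permutation & $L$ & $O(d)$ & \ref{thm:easy}\\
Prescribed, generic & $L$ & $O(d)$ & \ref{thm:easy}\\
All equal to the identity & $L$ & $O(d\log n)$ & \ref{thm:identity}\\
All equal to the identity & $L+1$ & $O(d)$ & \ref{thm:identity}\\
Prescribed, arbitrary invertible & $L+1$ & $O(d)$ & \ref{thm:main}\\
\midrule
Trainable with $W_Q=W_K$ & $L=1$ & $\Omega(\log n)$ & \ref{thm:lower}\\
Trainable with $W_Q=W_K$, $H$ heads & $L=1$ & $\Omega_H(n^{1/(H+1)})$ & \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{The cost of simulating a standard transformer. Every row includes LayerNorm, both skip connections and multiple heads.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Architectural simplification.} Graef~\cite{graef} removes two matrices from transformers without skip connections or normalization. Karbevski and Mijoski~\cite{km}, our starting point, allow skip connections under the conditions recalled above and identify LayerNorm as an obstruction to their method. Konda~\cite{konda} shows that the function of a generic LLaMA-style decoder determines its weights up to a small gauge group. In that architecture, exact reparametrization at unchanged shape therefore cannot remove the attention weights.

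\paragraph{Weight sharing and tying.} The Reformer~\cite{reformer} shares Queries and Keys. Kowsher et al.~\cite{kowsher} and Kayyam et al.~\cite{kayyam} evaluate further sharing patterns, and the latter add positional terms to the attention map to counter its symmetry. That symmetric logits are restrictive for one head in isolation is clear. We know of no earlier bounds on what the restriction costs when more heads and arbitrary MLPs are available.

\paragraph{Frozen attention.} The closest positive results are the following. Dong et al.~\cite{dong} prove an approximation theorem for frozen random Queries and Keys with trainable Values. Marcotte and Bruna~\cite{marcotte} interpolate finite datasets with frozen Gaussian attention blocks, at a depth that depends on the data. Like classical universality~\cite{yun}, these theorems do not bound the size of the model by that of a given transformer. Liu, Andoni and Hsu~\cite{liu} simulate a given transformer with all internal weights fixed. They encode it in the embedding, so their width grows with its description. To our knowledge, ours is the first simulation with constant overhead, and the first for arbitrary invertible attention matrices.

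\paragraph{Theoretical investigations.} Lower bounds for one attention layer have been obtained from communication complexity at finite precision~\cite{sanford} and from VC dimension at infinite precision~\cite{kozachinskiy}; see also~\cite{dooley} on real-valued transformers. These methods do not use whether $W_Q=W_K$. Our lower bound starts from a derivative argument in the spirit of Abelson~\cite{abelson}. It then uses the classical scheme of differentiating and dividing~\cite{khovanskii}, Ax's theorem~\cite{ax}, and tensor products of orthogonal representations as in~\cite{lovasz}.

Our token-wise constructions combine known devices: finite differences of the activation~\cite{leshno}, registers in narrow networks~\cite{kidger}, a large constant to linearize LayerNorm~\cite{akyurek}, simultaneous inversion~\cite{montgomery}, and symmetric polynomials computed from power sums~\cite{shpilka}. Limits of networks of fixed size are studied in~\cite{petersen}.

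\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors are rows, $\one$ is the all-ones vector, and $[n]=\{1,\dots,n\}$ with $n\ge2$. Token $i$ sees the set $N(i)=[i]$ in a decoder and $N(i)=[n]$ in an encoder. For encoders we take $n$ even; this is used only in the simulations with $L+1$ layers.

At width $d=hd_k$, the matrices $W_Q,W_K,W_V\in\Mat(d,d)$ split into $h$ blocks of $d_k$ columns, indexed by a superscript $t$. For $U\in\Mat(n,d)$ with rows $u_i$, put
\[
q_i^t=\frac{u_iW_Q^t}{\sqrt{d_k}},\quad k_i^t=u_iW_K^t,\quad v_i^t=u_iW_V^t,\qquad
\head_t(U)_i=\frac{\sum_{j\in N(i)}e^{q_i^t\cdot k_j^t}\,v_j^t}{\sum_{j\in N(i)}e^{q_i^t\cdot k_j^t}},
\]
and $\MHA(U)=(\head_1(U)|\cdots|\head_h(U))\,W_O$. LayerNorm with gain $\gamma$ is
\[
\Ln_\gamma(y)=\gamma\odot\frac{y-\mu(y)\one}{\sqrt{\sigma^2(y)+\varepsilon}},
\]
where $\mu$ and $\sigma^2$ are the mean and variance of the coordinates and $\varepsilon>0$ is fixed. The \emph{attention sublayer} and the row-wise \emph{MLP sublayer} are
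\[
Y\mapsto Y+\MHA(\Ln_\gamma(Y)),\qquad
y\mapsto y+\varphi\bigl(\Ln_\gamma(y)W_{up}+b\bigr)W_{down}+b'.
\]
The activation $\varphi$ is smooth and not a polynomial, for example GELU, SiLU or $\tanh$.

A transformer embeds $X\in\Mat(n,d_{in})$ as $XE+E_P$, applies a list of sublayers, and outputs $\Ln_\gamma(Y)W_{head}$. Discrete tokens correspond to one-hot rows of $X$. A \emph{standard transformer of shape $(L,h,d_k,m)$} has $L$ blocks, each an attention sublayer followed by an MLP sublayer with $m$ neurons.

An \emph{architecture} fixes the order and sizes of the sublayers, and may prescribe or tie the attention matrices. All other weights are trainable. We write $H$, $r$ and $D=Hr$ for its number of heads, head dimension and width. We allow consecutive MLP sublayers. An attention sublayer with $\gamma=0$ is the identity whatever its matrices are, so such a list can always be padded to the usual alternating form.

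\begin{definition}[Simulation]\label{def:sim}
An architecture \emph{simulates} a function $\Phi$ on $\Mat(n,d_{in})$ if, for every compact set $K$ and every $\eta>0$, some choice of its trainable weights approximates $\Phi$ within $\eta$ on $K$. It simulates a shape if it simulates every standard transformer of that shape.
\end{definition}

In upper bounds on size, $C$ and $O(\cdot)$ denote absolute constants.

\subsection{The Token-wise Lemma}

Every LayerNorm ignores multiples of $\one$. We therefore identify each row of the simulator's residual stream with its projection to $\cZ=\one^\perp\subset\R^D$. Using an isometry $\cZ\cong\R^{D-1}$, we view a row as a list of \emph{registers} padded with zeros. A continuous map between such lists is \emph{realized} by a list of sublayers if, on each compact subset of its domain, it is a uniform limit of maps that those sublayers compute.

\begin{observation}\label{obs:closed}
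A composition of realized maps is realized by the concatenated lists. A limit, uniform on compact sets, of maps realized by one list is realized by that list.
\end{observation}

\begin{proof}
For $g\circ f$ on $K$, first choose a network close to $g$ on $f(K)$. It is uniformly continuous near $f(K)$, so it suffices to compose it with a network close enough to $f$. The second claim is the triangle inequality.
\end{proof}

We use this observation throughout without further mention. It allows us to treat each of the following operations as exact.

\begin{lemma}[Token-wise Lemma]\label{lem:token}
Each of these row-wise operations is realized by $O(1)$ MLP sublayers with $O(D+w)$ neurons:
\begin{enumerate}
\item[(a)] any affine map of $\cZ$, with $w=0$;
\item[(b)] any map $y\mapsto y+\varphi(yU+b)V$ with $w$ neurons;
\item[(c)] appending $w$ products of pairs of coordinates;
\item[(d)] appending $\Ln_\gamma(x)$ for a register $x$ of any dimension, with $w=0$;
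\item[(e)] appending the reciprocals of $p$ positive coordinates, with $w=p^2$.
\end{enumerate}
In (c)--(e) we assume free space equal to a constant times the size of the result.
\end{lemma}

The proof appears in Appendix~\ref{app:token}. The normalization in front of attention can be bypassed as well.

\begin{lemma}[Bypassing LayerNorm]\label{lem:bypass}
Let $\gamma\in\R^D$ have $\gamma_{D-1}=\gamma_D=0$. For any attention matrices, the map $Y\mapsto Y+\MHA(Y\operatorname{diag}(\gamma))$ on $\cZ^n$ is realized by one attention sublayer with those matrices and two MLP sublayers.
\end{lemma}

\begin{proof}
Let $c=(0,\dots,0,1,-1)/\sqrt2$. Add $\Lambda c$ to each row with an MLP bias, apply attention with gain $\gamma\Lambda/\sqrt D$, and subtract $\Lambda c$. The input to attention is
\[
\frac{\Lambda}{\sqrt D}\cdot\frac{\gamma\odot y}{\sqrt{\varepsilon+\|y+\Lambda c\|^2/D}}\longrightarrow\gamma\odot y\qquad(\Lambda\to\infty).\qedhere
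\]
\end{proof}

\begin{remark}[Only the heads remain]\label{rem:reduce}
The simulator's embedding can place the target's row $x_i$ in a register, together with any constants that depend only on $i$. Lemma~\ref{lem:token} computes the target's normalizations, projections, skip connections and MLPs. At the end, we scale the stream by $\eta\to0$ and give the simulator's final LayerNorm the gain $(\sqrt\varepsilon/\eta)\one$, which recovers the unscaled stream in the limit. So it remains only to compute head outputs from queries, keys and values while keeping the other registers.
\end{remark}

\begin{remark}[Storage]\label{rem:storage}
If $W_V$ and $W_O$ are permutation matrices that fix every coordinate of gain zero, then attention neither sees nor changes those coordinates. We store there the data that must survive. We also set coordinate $D-1$ to zero and use coordinate $D$ to make the row sum vanish. After attention, subtracting coordinate $D-1$ from all the others undoes the projection to $\cZ$. Loading and unloading such a layout are affine maps.
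\end{remark}

\section{Theoretical analysis of attention weight elimination}\label{sec:theory}

We fix a shape $(L,h,d_k,m)$ and put $d=hd_k$.

\subsection{When Queries and Keys can differ}

We begin with the case in which the MLPs can simply hand queries, keys and values to the heads.

\begin{theorem}[Elimination without an extra layer]\label{thm:easy}
An architecture of width $O(d)$, with $L$ attention sublayers and $O(L)$ MLP sublayers of $O(d+m)$ neurons, simulates the shape in each of the following cases.
\begin{enumerate}
\item[(i)] One of $W_Q,W_K$ is $I$, the other is a certain fixed permutation matrix $P$, and $W_V,W_O\in\{I,P\}$.
\item[(ii)] The attention matrices are prescribed outside a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $H=h$ and $r=Cd_k$. Reserve four slots of dimension $d_k$ in each head and use the rest as storage. Let $P$ act on the first three slots by $(u_1,u_2,u_3)\mapsto(u_2,u_3,u_1)$ and fix all other coordinates. If $W_K=P$, load $\delta(\sqrt r\,q_i,k_i,0,\delta v_i)$ into the slots. If $W_Q=P$, exchange the first two entries. With gain $1/\delta$ on the slots, the logits are $q_i\cdot k_j+O(\delta^2)$. After attention, the fourth slot divided by $\delta$ tends to the target's head output as $\delta\to0$. Part (ii) is proved in Appendix~\ref{app:general}.
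\end{proof}

\subsection{Attention without weights}

When all four matrices are the identity, we compute a one-way, unnormalized form of attention. For a set $A\subset[n]$ of \emph{readers} and vectors $q_i,k_i,v_i\in\R^s$, define
\[
\Read_A(q,k,v)_i=1_{\{i\in A\}}\sum_{j\in N(i)\setminus A}e^{q_i\cdot k_j}\,v_j .
\]
The tokens outside $A$ are the \emph{writers}. An \emph{instance} consists of the set $A$ and of the registers $q_i$, $k_i$, $v_i$, $1_{\{i\in A\}}$ and $|N(i)\cap A|$ at each token. To \emph{solve} it is to append $\Read_A(q,k,v)$ while keeping all other registers.

\begin{lemma}[Readers and writers]\label{lem:read}
Let $H\ge G$ and $r\ge2s+3$, and suppose that the registers occupy at most $D/8$ coordinates. Solving $G$ instances simultaneously is realized by one attention sublayer with $W_Q=W_K=W_V=W_O=I$ and $O(1)$ MLP sublayers of $O(D)$ neurons.
\end{lemma}

\begin{proof}
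Give each instance one head. In that head use gain one on a logit slot of dimension $s+1$ and a value slot of dimension $s$. All other coordinates are storage. Load
\[
\bigl(\delta\sqrt r\,(q_i,1),\ 0\bigr)\quad\text{for }i\in A,\qquad
\bigl(\delta^{-1}(k_j,\log\delta),\ \delta^{-1}v_j\bigr)\quad\text{for }j\notin A .
\]
This takes products with the indicator of $A$ and an affine map. The logit from a reader $i$ to a writer $j$ is $q_i\cdot k_j+\log\delta$. The logit between two readers is $O(\delta^2)$. After attention, the value slot of a reader $i$ therefore contains
\begin{equation}\label{eq:read}
\frac{\sum_{j\in N(i)\setminus A}e^{q_i\cdot k_j}v_j}{|N(i)\cap A|+O(\delta)},
\end{equation}
and $|N(i)\cap A|\ge1$ because $i$ sees itself. Multiply the slot by $1_{\{i\in A\}}|N(i)\cap A|$, which also erases it at the writers, and let $\delta\to0$.
\end{proof}

\begin{theorem}[Identity attention]\label{thm:identity}
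The shape is simulated by an architecture with $W_Q=W_K=W_V=W_O=I$, head dimension $O(d_k)$, $O(L)$ MLP sublayers of $O(D+m+h^2)$ neurons, and either
\begin{enumerate}
\item[(i)] $L+1$ attention sublayers with $8h$ heads, or
\item[(ii)] $L$ attention sublayers with $2h\lceil\log_2n\rceil$ heads.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:read} with $s=d_k+4$, padding shorter vectors with zeros. The registers below occupy $O(Hd_k)$ coordinates, so $r=Cd_k$ leaves enough room.

(i) Every reader set will be the set of even positions or the set of odd positions. Let $\pi(i)=i-1$, except that $\pi(1)=n$ in an encoder. We maintain the invariant that token $i$ holds both
\[
x_i^0=x_i\qquad\text{and}\qquad x_i^1=x_{\pi(i)},
\]
where $x_1,\dots,x_n$ are the current rows of the target. In a decoder, $x_1^1$ is a dummy whose content is irrelevant.

\emph{Creating the copies.} The expression $-\beta(\pi(i)-j)^2$ is the inner product of $\beta(-\pi(i)^2,2\pi(i),-1)$ and $(1,j,j^2)$. Use these as query and key, with the $h$ blocks of $x_j$ as values, in $h$ instances for each parity. Apart from the dummy case, $\pi(i)$ is a writer visible to $i$. As $\beta\to\infty$, token $i$ thus receives $x_{\pi(i)}$. This is the extra attention sublayer.

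\emph{Simulating a block.} Fix a head of the target, and write $q(x),k(x),v(x)$ for its query, key and value at a row $x$, normalization included. For each parity and each $a,b\in\{0,1\}$, form the instance with
\[
\text{query }\bigl(q(x_i^a),\,-q(x_i^a)\cdot k(x_i)\bigr),\qquad
\text{key }\bigl(k(x_j^b),1\bigr),\qquad
\text{value }\bigl(v(x_j^b),1\bigr).
\]
The whole value of the dummy is set to zero by a positional flag. There are $4h$ instances for each parity, and one attention sublayer solves them all.

Let $j$ range over the visible positions of parity opposite to $i$. With the dummy omitted, the pairs $\{j,\pi(j)\}$ partition the set $M(i)=[i-1]$ in a decoder and $M(i)=[n]$ in an encoder. Summing over $b$ and over the two parities, token $i$ obtains
\begin{equation}\label{eq:sum}
\sum_{l\in M(i)}e^{q(x_i^a)\cdot(k(x_l)-k(x_i))}\,\bigl(v(x_l),1\bigr),\qquad a=0,1 .
\end{equation}
In an encoder, $M(i)$ is the correct range for both copies. In a decoder it is the correct range $N(i-1)$ for $a=1$. For $a=0$ only the term $l=i$ is missing. That term equals $(v(x_i),1)$, and we add it locally. We add it for the dummy too.

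All $2h$ sums now have a positive last coordinate. We divide by it, using Lemma~\ref{lem:token}(c) and (e). The common factor $e^{-q(x_i^a)\cdot k(x_i)}$ cancels, which leaves the target's head outputs at both $i$ and $\pi(i)$. Applying the rest of the block to both copies restores the invariant. After $L$ blocks we read the output from $x_i^0$ as in Remark~\ref{rem:reduce}.

(ii) No copies are needed. For each bit $0\le b<\lceil\log_2n\rceil$, let $\theta_i=\lfloor(i-1)/2^{b+1}\rfloor$. For each $p\in\{0,1\}$, take as readers those $i$ for which bit $b$ of $i-1$ equals $p$. For each target head use the value $(v(x_j),1)$ and the logit
\[
q(x_i)\cdot\bigl(k(x_j)-k(x_i)\bigr)-\beta(\theta_i-\theta_j)^2 .
\]
As $\beta\to\infty$, a writer $j$ contributes exactly when $b$ is the highest bit in which $i-1$ and $j-1$ differ. The sum over $b$ and $p$ therefore counts each $j\in N(i)\setminus\{i\}$ once. Add $(v(x_i),1)$ and divide as before.
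\end{proof}

\subsection{Arbitrary prescribed attention weights}

General matrices can overlap in arbitrary ways. The Key of one head may be the Query of another, and every head may write to every coordinate of the stream. We show that, among sufficiently many heads, two groups can always be found that keep these effects apart.

\begin{lemma}[Readers and writers for arbitrary matrices]\label{lem:general}
Let $H\ge144G$, $r\ge4s+10$ and $W_Q,W_K,W_V,W_O\in GL(D)$. Suppose that the registers occupy at most $D/8$ coordinates. Solving $G$ instances with even readers and $G$ instances with odd readers is realized by one attention sublayer with these matrices and $O(1)$ MLP sublayers of $O(D)$ neurons.
\end{lemma}

The proof appears in Appendix~\ref{app:general}. Our main result follows.

\begin{theorem}[Elimination of all attention weights]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $H\ge Ch$, $r\ge Cd_k$ and $D=Hr$. Prescribe arbitrary matrices $W_Q,W_K,W_V,W_O\in GL(D)$ for each of $L+1$ attention sublayers. Then these sublayers, interleaved with at most $CL$ MLP sublayers of $C(D+m+h^2)$ neurons, simulate every standard transformer of shape $(L,h,d_k,m)$.
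\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:identity}(i) uses attention only to solve at most $4h$ instances of each parity at a time. Replace Lemma~\ref{lem:read} there by Lemma~\ref{lem:general}, with $G=4h$ and $s=d_k+4$.
\end{proof}

\begin{remark}[Cost and attainable loss]
Take $H=Ch$ and $r=Cd_k$. If $h\le d_k$, as in GPT-2 and GPT-3, then $h^2\le d$. The parameter count, the arithmetic per token and the KV cache are then all within a constant factor of the target's, for every $n$. For any compactly supported data distribution and any continuous loss, the infimum of the loss over the simulator is at most the infimum over the standard shape.
\end{remark}

\subsection{The extra layer is necessary}

For inputs with rows $(x_j,v_j)\in\R^2$, consider the single head
\begin{equation}\label{eq:target}
\Phi(X)_i=\frac{\sum_{j\in N(i)}e^{-x_ix_j}\,v_j}{\sum_{j\in N(i)}e^{-x_ix_j}} .
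\end{equation}
One standard block with one head and width $4$ simulates $\Phi$ for every $n$. Indeed, embed a row as $\eta(x,v,-x-v,0)$ and use the gain $(\sqrt\varepsilon/\eta)\one$ throughout. Let the head have query $x$, key $-x$ and value $v$, and write along $\eta(0,0,-1,1)$. Set the MLP to zero, read the fourth coordinate, and let $\eta\to0$. Any architecture that simulates this shape must therefore simulate $\Phi$.

In this subsection we assume in addition that $\varphi$ is definable in an o-minimal expansion of the real exponential field. GELU, SiLU and $\tanh$ all are~\cite{wilkie}.

\begin{theorem}[The cost of tying Queries and Keys]\label{thm:lower}
Consider an architecture with a single attention sublayer, having $H$ heads of dimension $r$ and trainable matrices subject to $W_Q=W_K$. It may have any number of MLP sublayers, of any size, before and after attention. If it simulates $\Phi$, then
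\[
n\le(Hr+H+1)\,(r+1)^H .
\]
In particular $n\le(2D+1)2^D$ and $r+1\ge\bigl(n/(H+1)\bigr)^{1/(H+1)}$.
\end{theorem}

The proof appears in Appendix~\ref{app:lower}. Write the logits of head $t$ as $z_i^t\cdot z_j^t$, and let $\alpha_i^t=\partial z_i^t/\partial x_i$. We show that, for nearly every pair of positions, some head must have $\alpha_i^t\cdot\alpha_j^t\to-1$, and that this is impossible in low dimension. The main work is to exclude that $e^{-x_ix_j}$ arises through cancellation between heads with diverging weights.

\begin{corollary}[Classification]\label{cor:class}
Impose any set of equalities among $W_Q,W_K,W_V,W_O$ and $I$ in each layer.
\begin{enumerate}
\item[(i)] If they do not imply $W_Q=W_K$, every shape is simulated with $L$ attention sublayers at width $O(d)$.
\item[(ii)] If they imply $W_Q=W_K$, every shape is simulated with $L+1$ attention sublayers at width $O(d)$. With only one attention sublayer, the least width that simulates the shape $(1,1,4,1)$ is $\Theta(\log n)$.
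\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $W_Q$ and $W_K$ lie in different classes of the equalities, and one of these classes does not contain $I$. Set that class to $P$ and all the others to $I$, and apply Theorem~\ref{thm:easy}(i). Case (ii) follows from Theorems~\ref{thm:identity} and~\ref{thm:lower}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\textbf{Interpretation.} The best model in the experiments of~\cite{km} moves the parameters of $W_Q$ into the MLP. Theorem~\ref{thm:main} shows that all four matrices can be moved there at a bounded exchange rate. It also shows that attention with $W_Q=W_K=W_V=I$, a common simplification in mathematical studies~\cite{geshkovski}, is fully expressive once MLPs and positional embeddings are present.

\textbf{Limitations.} Our constants are large, especially for arbitrary matrices, so the constructions are not compression methods. We do not bound the numerical precision they need. Theorem~\ref{thm:lower} does not restrict models whose MLPs grow with the required accuracy.

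\textbf{Extensions and future directions.} We have shown that the extra layer is necessary for $L=1$, and we do not know whether it is necessary for each larger $L$. It is also open whether constant overhead is possible with bounded weights, or without positional embeddings, which we use to assign the roles of reader and writer.

\section{Conclusion}

Transformers with any fixed invertible attention matrices simulate standard transformers at a constant factor in width and depth, with one more attention layer. That layer is needed when Queries and Keys are tied: without it, a single head of constant dimension already costs a width that grows with the context. No other removal or tying of attention matrices requires it.

\section{Appendix}

\subsection{Proof of the Token-wise Lemma}\label{app:token}

Our MLP sublayers have gain $\one$, so they read $\nu(y)=y/\sqrt{\varepsilon+\|y\|^2/D}$ on $\cZ$. All limits below are uniform on compact sets.

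Fix $p\ge1$. Since $\varphi$ is not a polynomial, $\varphi^{(p+1)}$ has no zero on some interval. By Rolle's theorem the lower derivatives have finitely many zeros there. So we can choose $b$ with $\varphi^{(k)}(b)\ne0$ for $0\le k\le p+1$. This gives two facts.
\begin{itemize}
\item[(N1)] All of $1,t,\dots,t^p$ are limits of linear combinations of the same $p+1$ neurons $\varphi(b+j\eta t)$, $0\le j\le p$. Indeed, their $k$-th finite difference in $j$, divided by $\eta^k$, tends to $\varphi^{(k)}(b)t^k$.
\item[(N2)] The function $(t,c_0,\dots,c_p)\mapsto\sum_kc_kt^k$ is a limit of linear combinations of $2p+2$ neurons. By (N1) for $\varphi'$, it is a limit of sums $\sum_{j=0}^p\lambda_j\varphi'(b+j\eta t)$ with each $\lambda_j$ linear in $c$. Each term is the limit of $[\varphi(b+j\eta t+\eta'\lambda_j)-\varphi(b+j\eta t)]/\eta'$ as $\eta'\to0$.
\end{itemize}

(a) The bias $b'$ gives all translations. Suppose that a linear map $A$ fixes a unit vector $c$. Translate by $\Lambda c$. Then $\nu(y+\Lambda c)(A-I)=(\sqrt D/\Lambda)(1+o(1))\,y(A-I)$, so one sublayer can add
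\[
\frac{\Lambda}{\sqrt D\,\varphi'(b)}\Bigl[\varphi\bigl(b+\nu(y+\Lambda c)(A-I)\bigr)-\varphi(b)\Bigr]\longrightarrow y(A-I)\qquad(\Lambda\to\infty).
\]
Translating back realizes $y\mapsto yA$.

For a general invertible $A$, choose $c_1\neq0$ and $c_2\notin\operatorname{span}(c_1,c_1A)$; in all our uses $D\ge4$. Choose an invertible $A_1$ with $c_1A_1=c_1A$ and $c_2A_1=c_2$. Then $A=A_1(A_1^{-1}A)$, where the first factor fixes $c_2$ and the second fixes $c_1A$. Singular maps are limits of invertible ones.

(b) Scale the stream by $\eta$, apply the sublayer with $W_{up}=(\sqrt\varepsilon/\eta)U$ and $W_{down}=\eta V$, and scale by $1/\eta$. Since $(\sqrt\varepsilon/\eta)\nu(\eta y)\to y$ as $\eta\to0$, the limit is the required map.

(c) Combine (b) with (N2) for $p=1$.

(d) Scale all registers except $x$ by $\eta$. By (N1) for $p=1$, a sublayer can write the $x$-part of $\nu(y)$ into free space. Undo the scaling and let $\eta\to0$. This appends $x/\sqrt{\varepsilon+\|x\|^2/D}$. If $x$ has dimension $a$, apply this operation to a scratch copy $\sqrt{D/a}\,(x-\mu(x)\one)$, and multiply the result coordinatewise by $\sqrt{a/D}\,\gamma$.

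(e) We first invert one number $t>0$. Apply the operation of (d) to the register $(\Lambda t,1)$. The second coordinate of the result, multiplied by $\Lambda/\sqrt D$, tends to $1/t$.

Now let $t_1,\dots,t_p>0$ have elementary symmetric polynomials $e_0,\dots,e_p$. By (N1), $O(p^2)$ neurons compute all the power sums $s_k=\sum_at_a^k$ for $k\le p$. Put
\[
\ell(\xi)=\sum_{k=1}^p\frac{(-1)^{k-1}s_k}{k}\,\xi^k,\qquad f(\xi)=\sum_{j=0}^p\frac{\ell(\xi)^j}{j!}.
\]
The polynomial $f$ agrees with $\prod_a(1+\xi t_a)=\sum_ke_k\xi^k$ up to degree $p$. For fixed $\xi$, the number $\ell(\xi)$ is linear in the $s_k$. So (N1) computes $f(0),f(\eta),\dots,f(p\eta)$ with $O(p^2)$ neurons. Their $k$-th finite difference, divided by $k!\,\eta^k$, tends to $e_k$. Finally,
\[
\frac1{t_a}=\frac1{e_p}\prod_{a'\ne a}t_{a'}=\frac1{e_p}\sum_{k=0}^{p-1}(-t_a)^k\,e_{p-1-k}.
\]
The $p$ sums take $O(p^2)$ neurons in total by (N2). One reciprocal and $p$ products finish the computation. At each stage we store $O(p)$ numbers. \qed

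\subsection{Proofs for prescribed matrices}\label{app:general}

We use Rado's theorem~\cite{rado}: if every $k$ members of a finite list of subspaces span a space of dimension at least $k$, then one can choose a vector from each member so that the chosen vectors are linearly independent.

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Let $\cU=\{u:u\cdot\one=u_{D-1}=u_D=0\}\subset\cZ$. By Lemma~\ref{lem:bypass}, for any $g>0$ we can apply $Y\mapsto Y+\MHA(gY)$ to streams with rows in $\cU$.

We regard columns as linear functionals, and write $(w)^t\in\R^r$ for block $t$ of $w\in\R^D$. For a set $T$ of heads, let $\cF(T)$ be spanned by the three functionals that define $\cU$ and by the columns of $W_Q,W_K,W_V,W_O^{-1}$ in the heads of $T$.

Let $\mathcal Q_t$ consist of those $a\in\R^r$ for which the vector with block $t$ equal to $a$ and all other blocks zero lies in $\cU W_Q$. Let $\mathcal V_t=\{b\in\R^r:b\cdot(\one W_O^{-1})^t=0\}$. These subspaces have codimension at most $3$ and $1$. For $b\in\mathcal V_t$, the \emph{readout} $y\mapsto(yW_O^{-1})^t\cdot b$ is well defined modulo $\one$. It maps the output of attention to $\head_t\cdot\,b$.

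\medskip\noindent\emph{Step 1: Choosing the heads.}
If $|T|=2G$, then $\dim\cF(T)\le8Gr+3\le9Gr$. The columns of $W_K$ form a basis. We can therefore discard at most $9Gr$ of them so that the rest are independent modulo $\cF(T)$. Do the same for $W_V$, and fix these choices for each $T$. Call a head \emph{bad for $T$} if it loses more than $r/2$ of its key columns or more than $r/2$ of its value columns. At most $36G$ heads are bad for $T$, and they include all heads of $T$.

Draw two sets $T_0',T_1'$ of size $2G$ uniformly and independently. Count the heads of each that are bad for the other. The expected total is at most $2\cdot2G\cdot36G/H\le G$. Fix a pair with total at most $G$. For $p\in\{0,1\}$, choose a set $T_p\subset T_p'$ of $G$ heads that are not bad for $T_{1-p}'$, and put $\cF_p=\cF(T_p')$. The sets $T_0$ and $T_1$ are disjoint.

\medskip\noindent\emph{Step 2: Choosing coordinates in the heads.}
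Fix $p$. For $t\in T_p$, consider the two spaces of functionals
\[
u\mapsto(uW_K)^t\cdot a\quad(a\in\mathcal Q_t),\qquad u\mapsto(uW_V)^t\cdot b\quad(b\in\mathcal V_t),
\]
where $a$ and $b$ are supported on the columns retained for $T_{1-p}'$. Modulo $\cF_{1-p}$, the $G$ key spaces form a direct sum, and each has dimension at least $r/2-3\ge2s+2$. The same holds for the $G$ value spaces. Any $i$ key spaces and $j$ value spaces thus span a space of dimension at least
\[
(2s+2)\max(i,j)\ge(s+1)(i+j).
\]
Apply Rado's theorem with each space listed $s+1$ times. We obtain vectors $a_{t,1},\dots,a_{t,s+1}$ and $b_{t,1},\dots,b_{t,s}$ for $t\in T_p$ whose functionals are jointly independent modulo $\cF_{1-p}$.

\medskip\noindent\emph{Step 3: Loading the stream.}
Assign the instances whose readers have parity $p$ to the heads of $T_p$. A token $i$ of parity $p$ then reads in $T_p$ and writes in $T_{1-p}$. Define $u_i^R\in\cU$ by
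\[
(u_i^RW_Q)^t=\delta\sqrt r\sum_{c=1}^{s+1}(q_i^t,1)_c\,a_{t,c}\quad(t\in T_p),\qquad(u_i^RW_Q)^t=0\quad(t\notin T_p).
\]
By Step 2 there is a vector $u_i^W$, annihilated by $\cF_p$, such that for every $t\in T_{1-p}$
\[
\bigl((u_i^WW_K)^t\cdot a_{t,c}\bigr)_{c\le s+1}=\delta^{-1}(k_i^t,\log\delta),\qquad
\bigl((u_i^WW_V)^t\cdot b_{t,c}\bigr)_{c\le s}=\delta^{-1}v_i^t .
\]
We choose it as a fixed linear function of the right-hand sides. On compact sets, $u_i^R=O(\delta)$ and $u_i^W=O(\delta^{-1}|\log\delta|)$.

Let $x_i$ denote all the registers of token $i$. The annihilator of $\cF_0+\cF_1$ has dimension at least $D-18Gr\ge D/2$, so there is a linear injection $\Sigma$ of the registers into it. Using products with the parity indicator and an affine map, load
\begin{equation}\label{eq:load}
y_i=\delta^{-2}x_i\Sigma+\delta^{-1/2}(u_i^R+u_i^W)\in\cU .
\end{equation}
Apply attention with $g=\delta^{1/2}$, and call the result $y_i'$.

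\medskip\noindent\emph{Step 4: Unloading.}
Each head averages its values, so the output of attention is $O(\delta^{-3/2})$. Hence $\delta^2y_i'\to x_i\Sigma$, which recovers the registers.

Now let $t\in T_p$ and let $i$ have parity $p$. Head $t$ does not see any $x_j\Sigma$, nor does it see $u_j^W$ when $j$ has parity $p$. If $j$ is a writer, the logit from $i$ to $j$ is therefore $q_i^t\cdot k_j^t+\log\delta+O(\delta^2)$, and the value of $j$ has inner products $\delta^{-1}v_j^t+O(\delta)$ with the $b_{t,c}$. If $j$ is a reader, the logit is $O(\delta^2)$ and those inner products are $O(\delta)$.

The readouts of head $t$ vanish on $x_i\Sigma$ and on $u_i^W$, so they are $O(\delta^{1/2})$ on $y_i$. Applied to $y_i'$, they thus give the expression~\eqref{eq:read} up to $o(1)$. We finish as in Lemma~\ref{lem:read}, by multiplying with the indicator and the count.

At a writer the readouts may diverge, while the recovered indicator is only approximately zero. We sharpen the indicator before multiplying. Its error is $O(\delta^{1/2}|\log\delta|)$, and every readout is $O(\delta^{-3/2}|\log\delta|)$. We therefore use its fourth power, computed by two products. The result tends to zero at the writers and is unchanged in the limit at the readers.
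\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}(ii)]
Take $H=Ch$, $r=d_k+1$ and $T=[h]$. The $4hr+3$ functionals that span $\cF(T)$ are independent for suitable permutation matrices. They are therefore independent outside a proper algebraic subset of $GL(D)^4$. In that case we can choose $u_i\in\cU$, linearly in the data, with any desired queries, keys and values in the heads of $T$ and with $(u_iW_O^{-1})^t=0$ for $t\in T$.

Prescribe the queries $(\sqrt r\,q_i^t,0)$, the keys $(k_i^t,0)$ and the values $\sum_c(v_i^t)_cb_{t,c}$, where $b_{t,1},\dots,b_{t,d_k}\in\mathcal V_t$ are orthonormal. Let $\Sigma$ map into the annihilator of $\cF(T)$. Load~\eqref{eq:load} with $u_i$ in place of $u_i^R+u_i^W$, and take $g=\delta^{1/2}$. The readouts equal the target's head outputs, and $\delta^2y_i'\to x_i\Sigma$.
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

``Definable'' refers to a fixed o-minimal structure that contains $\exp$ and $\varphi$. We use definable choice and $C^1$ cell decomposition~\cite{vdd}. We also use that the right germs of definable functions at a point form a differential field whose constants are $\R$.

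A \emph{box} is a product of compact intervals of positive length. A \emph{family} is a definable function $f(\tau,X)$, given for small $\tau>0$ and smooth in $X$ on a box. Arrows denote uniform convergence as $\tau\to0$, and other assertions are meant for all small $\tau$.
\begin{itemize}
\item[(O1)] On some sub-box, a given definable $f(\tau,X)$ is positive, negative or identically zero, and it tends to $+\infty$, to $-\infty$, or to a continuous definable function.
\item[(O2)] If a family tends to a smooth function, then on some sub-box its first partial derivatives tend to those of the limit.
\end{itemize}
For (O1), cell decomposition with $\tau$ as last coordinate gives a sub-box on which, for small $\tau$, the function $f$ is $C^1$ and both $f$ and $\partial_\tau f$ have constant sign. The pointwise limit is definable, so on a smaller box it is continuous or identically $+\infty$ or $-\infty$. Dini's theorem makes the convergence uniform. For (O2), apply (O1) to the derivatives. The mean value theorem excludes infinite limits, and a uniform limit of derivatives is the derivative of the limit.

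We need one further result.

\medskip\noindent\textbf{Ax's theorem~\cite{ax}.} \emph{In a differential field of characteristic zero, let $f_1,\dots,f_k$ be $\mathbb Q$-linearly independent modulo constants, and let $g_i\ne0$ satisfy $g_i'=f_i'g_i$. Then $f_1,\dots,f_k,g_1,\dots,g_k$ generate a field of transcendence degree at least $k+1$ over the constants.}

\medskip
A family on a rectangle is \emph{separable} if it is a finite sum $\sum_af_a(\tau,x)g_a(\tau,y)$ of products of families. A \emph{quotient} is a ratio of separable families with nowhere vanishing denominator. Both classes are closed under sums, products and derivatives in $x$ and $y$.

\begin{lemma}\label{lem:one}
Let $S$ be separable and let $R$ be a nowhere vanishing quotient. If $\partial_x\partial_y(S+\log|R|)\to0$, then $\partial_x\partial_yS\to0$ on some sub-rectangle.
\end{lemma}

\begin{proof}
Write $R=P/Q$. By (O1), we may assume that $\partial_x\partial_y\log|P|$ converges. We claim that its limit is finite. If $P$ is a sum of $k$ products, then the matrix $(P(x_a,y_b))$ is singular for any points $x_0<\dots<x_k$ and $y_0<\dots<y_k$. On the other hand, for $x<x'$ and $y<y'$,
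\[
\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)}=\exp\int_x^{x'}\!\!\int_y^{y'}\partial_x\partial_y\log|P| .
\]
If the integrand tends to $+\infty$, then undoing an inversion in a permutation multiplies the size of its term in the determinant by a factor that tends to infinity. The diagonal term then dominates all others, and the determinant is nonzero. If the integrand tends to $-\infty$, the antidiagonal term dominates. This proves the claim, and the same argument applies to $Q$. Hence, on a sub-rectangle, $\partial_x\partial_yS$ tends to a continuous function $s_0$.

Fix a point $(x_*,y_*)$ of that sub-rectangle and put
\[
\Delta f(x,y)=f(x,y)-f(x,y_*)-f(x_*,y)+f(x_*,y_*)=\int_{x_*}^x\int_{y_*}^y\partial_x\partial_yf .
\]
The families $\Delta S$, $e^{\Delta\log|P|}$ and $e^{\Delta\log|Q|}$ are separable. They tend to definable functions $S_0$, $P_0>0$ and $Q_0>0$, and the hypothesis gives $e^{S_0}=Q_0/P_0$. The vanishing of minors passes to the limit, so these three functions have finite rank. Their sections $S_0(\cdot,y)$, $P_0(\cdot,y)$, $Q_0(\cdot,y)$ thus span a finite-dimensional space as $y$ varies.

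Suppose that $s_0$ has no zero on some rectangle $J\times J'$. Take right germs at an interior point of $J$. The germs of all the sections generate a field $K$ that is finitely generated over $\R$. This field contains $S_0(\cdot,y)$ and $e^{S_0(\cdot,y)}$ for every $y\in J'$. Since $\partial_xS_0$ is strictly monotone in $y$, these uncountably many germs $S_0(\cdot,y)$ are distinct modulo constants. They therefore include arbitrarily many that are $\mathbb Q$-linearly independent modulo constants. By Ax's theorem $K$ has infinite transcendence degree, a contradiction. So $s_0=0$.
\end{proof}

\begin{lemma}[Rigidity of exponential sums]\label{lem:rigid}
Let $S_1,\dots,S_H$ be separable and let $R_1,\dots,R_H$ be quotients. If $T=\sum_tR_te^{S_t}\to1$ on a rectangle, then $\partial_x\partial_yS_t\to0$ on a sub-rectangle for some $t$.
\end{lemma}

\begin{proof}
We use induction on $H$; for $H=0$ the hypothesis cannot hold. By (O1), we may assume that $R_1$ is identically zero or nowhere zero. In the first case we drop it. In the second, consider the quotient
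\[
\ell=\partial_xS_1+\partial_xR_1/R_1 .
\]
On a sub-rectangle, either $\ell\to0$ or $|\ell|$ is bounded away from zero.

If $\ell\to0$, then (O2) gives $\partial_y\ell\to0$ on a sub-rectangle, and Lemma~\ref{lem:one} proves the claim with $t=1$. Otherwise, (O2) gives $\partial_xT\to0$ on a sub-rectangle, where
\[
\sum_t\Bigl(R_t-\frac{\partial_xR_t+R_t\,\partial_xS_t}{\ell}\Bigr)e^{S_t}=T-\frac{\partial_xT}{\ell}\longrightarrow1 .
\]
The coefficients are quotients and the first one vanishes, so the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By definable choice, we can select weights as a definable function of $\tau$ so that the output $\widetilde\Phi$ is within $\tau$ of $\Phi$ on $[0,1]^{2n}$.

\medskip\noindent\emph{Step 1: The form of the output.}
Before attention, row $j$ depends only on $\tau$, $j$ and $(x_j,v_j)$. Because $W_Q=W_K$, the logits of head $t$ are $z_i^t\cdot z_j^t$ for families $z_j^t(\tau,x_j,v_j)\in\R^r$. Let $p_j^t\in\R^{r+1}$ be the value vector with a $1$ appended, and put
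\[
w_{ij}=\bigl(e^{z_i^t\cdot z_j^t}\,p_j^t\bigr)_{t\le H}\in\R^M,\qquad M=H(r+1).
\]
Then $\widetilde\Phi_i$ is a smooth definable function of $(x_i,v_i)$ and $\sum_{j\in N(i)}w_{ij}$. For $j<i$, the chain rule gives
\[
\frac{\partial\widetilde\Phi_i}{\partial v_j}=\lambda_i\cdot g_{ij},\qquad g_{ij}=\frac{\partial w_{ij}}{\partial v_j},
\]
where the family $\lambda_i(\tau,X)\in\R^M$ is the same for all $j$. Let $\mu_i$ be $\lambda_i$ times the denominator in~\eqref{eq:target}. By (O2), on a sub-box,
\begin{equation}\label{eq:mu}
\mu_i(X)\cdot g_{ij}(X)\longrightarrow e^{-x_ix_j}\qquad\text{for all }j<i .
\end{equation}

\medskip\noindent\emph{Step 2: Fixing the box.}
For each $i$ and each $(\tau,X)$, there is a set $B_i\subset[i-1]$ of size at most $M$ such that every $g_{ij}$ with $j<i$ is a combination of $(g_{il})_{l\in B_i}$ with coefficients in $[-1,1]$. Indeed, by Cramer's rule a basis of maximal volume among these vectors has this property. Choose the lexicographically first such set. By (O1) applied to indicator functions, we can shrink the box so that each $B_i$ is independent of $(\tau,X)$.

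Let $\alpha_j^t=\partial z_j^t/\partial x_j$. Shrink the box further so that every $\alpha_i^t\cdot\alpha_j^t$ has a limit, possibly infinite, that is either identically $-1$ or nowhere $-1$. The box is now fixed.

\medskip\noindent\emph{Step 3: Most pairs need a head with $\alpha_i^t\cdot\alpha_j^t\to-1$.}
Let $j<i$ with $j\notin B_i$. For $X$ in the box, let $X'$ be $X$ with $x_j$ replaced by the midpoint of its interval. For $l\in B_i$, neither $g_{il}$ nor $e^{-x_ix_l}$ depends on $x_j$. So~\eqref{eq:mu} gives $(\mu_i(X)-\mu_i(X'))\cdot g_{il}(X)\to0$. Since the coefficients in Step 2 are bounded, the same holds with $g_{ij}(X)$ in place of $g_{il}(X)$. Therefore
\[
\mu_i(X')\cdot g_{ij}(X)\longrightarrow e^{-x_ix_j}.
\]
Freeze all coordinates except $x=x_i$ and $y=x_j$. Then $\mu_i(X')$ depends only on $(\tau,x)$. Block $t$ of $g_{ij}$ equals
\[
e^{z_i^t\cdot z_j^t}\Bigl(\bigl(z_i^t\cdot\partial_{v_j}z_j^t\bigr)\,p_j^t+\partial_{v_j}p_j^t\Bigr).
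\]
After multiplication by $e^{xy}$, the last limit thus reads $\sum_tR_te^{S_t}\to1$, where the $R_t$ and $S_t=z_i^t\cdot z_j^t+xy$ are separable. By Lemma~\ref{lem:rigid}, for some $t$ we have $\partial_x\partial_yS_t=\alpha_i^t\cdot\alpha_j^t+1\to0$ at some point of the box. By Step 2 this holds on the whole box.

\medskip\noindent\emph{Step 4: Counting.}
Color the positions greedily in increasing order, so that each $i$ differs in color from all members of $B_i$. This takes at most $M+1$ colors, so some color class $J$ has $|J|\ge n/(M+1)$. At a fixed point of the box, define the unit vectors
\[
U_i=\bigotimes_{t=1}^H\frac{(\alpha_i^t,1)}{\|(\alpha_i^t,1)\|}\in\R^{(r+1)^H}.
\]
The inner product $U_i\cdot U_j$ is a product of $H$ factors. Factor $t$ has absolute value at most $\min(1,|\alpha_i^t\cdot\alpha_j^t+1|)$. By Step 3, $U_i\cdot U_j\to0$ for distinct $i,j\in J$. The Gram matrix of $(U_i)_{i\in J}$ therefore tends to the identity, and these vectors are linearly independent for small $\tau$. Hence $n\le(M+1)|J|\le(M+1)(r+1)^H$.

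The two consequences follow from $r+1\le2^r$, $H\le D$ and $M+1\le(H+1)(r+1)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27, 1980.
\bibitem{akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. \emph{ICLR}, 2023.
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
\bibitem{dong} Y. Dong, L. Noci, M. Khodak, M. Li. Is random attention sufficient for sequence modeling? Disentangling trainable components in the transformer. arXiv:2506.01115.
\bibitem{dooley} G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
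\bibitem{geshkovski} B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. arXiv:2312.10794.
\bibitem{graef} N. Graef. Transformer tricks: Removing weights for skipless transformers. arXiv:2404.12362.
\bibitem{hehofmann} B. He, T. Hofmann. Simplifying transformer blocks. \emph{ICLR}, 2024.
\bibitem{km} M. Karbevski, A. Mijoski. $W_K,W_V$ is probably all you need: On the necessity of the Query, Key, and Value weight triplet in self-attention transformers. arXiv:2510.23912.
\bibitem{kayyam} A. Kayyam, A. Madan Gopal, M. A. Lewis. Do transformers need three projections? Systematic study of QKV variants. arXiv:2606.04032.
\bibitem{khovanskii} A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{kidger} P. Kidger, T. Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem{reformer} N. Kitaev, \L. Kaiser, A. Levskaya. Reformer: The efficient transformer. \emph{ICLR}, 2020.
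\bibitem{konda} P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679.
\bibitem{kowsher} M. Kowsher et al. Does self-attention need separate weights in transformers? arXiv:2412.00359.
\bibitem{kozachinskiy} A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215.
\bibitem{leshno} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{liu} J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423.
\bibitem{lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{marcotte} S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
\bibitem{montgomery} P. L. Montgomery. Speeding the Pollard and elliptic curve methods of factorization. \emph{Math. Comp.} 48, 1987.
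\bibitem{petersen} P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{rado} R. Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.
\bibitem{sanford} C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.
\bibitem{shpilka} A. Shpilka, A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. \emph{Comput. Complexity} 10, 2001.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{wilkie} A. J. Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Math.} 5, 1999.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.
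\end{thebibliography}

\end{document}
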